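\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{\bf Theorem}
\newtheorem{defi}{\bf Definition}
\newtheorem{lemm}{\bf Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}
\begin{frontmatter}
\title{Proving the Convergence of Non-Local Means by Gaussian Conditioning and Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the two convergence theorems of Hu, Li and Liu for the non-local means filter with Gaussian noise. We first bound the error for $n$ similar patches by $O(\sqrt{\log n/n})$ almost surely, which implies their Marcinkiewicz law of large numbers. The reason is that the weighted noise is conditionally Gaussian on each residue class of pixels, while Jensen's inequality keeps the mean weight away from zero. We then obtain the convergence in distribution from one integration by parts. Neither proof quotes a law of large numbers or a central limit theorem.
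\end{abstract}
\end{frontmatter}

\section{Introduction}

A recorded image is never free of noise, and one of the simplest ways to reduce the noise is to average pixels whose true values are likely to agree. For such a method one wants to know how fast the error decreases when more pixels are averaged.

We consider the additive Gaussian model
$$v(j)=u(j)+\eta(j),\qquad j\in\mathbb{Z}^2.$$
Here $u$ is the original image, which is deterministic, $v$ is the observed image, and the $\eta(j)$ are independent with law $N(0,\sigma^2)$, $\sigma>0$. The domain is taken infinite so that the number of averaged pixels can grow.

The non-local means filter (NL-means) of Buades, Coll and Morel \cite{bcm} weights each pixel according to the patch around it. The weights are therefore random, and they depend on each other and on the averaged values. Several papers deal with this dependence. Risk bounds are given in \cite{asw,mnb}; in \cite{mnb} the center of the patch is left out, and sums of weights are cut into subsums of independent terms. In \cite{jgl} the filter is modified so that the weights come from one color of a checkerboard and the values from the other, and the analysis is conditional on the first color.

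Li, Liu, Xu and Luo \cite{llxl} showed that the mean over similar patches converges to the true value. Hu, Li and Liu \cite{conf,hll} strengthened this to an almost sure rate and a convergence theorem in distribution. Their proof in the arXiv version of \cite{hll}, to which we refer throughout, is the only one we know. It starts from the Marcinkiewicz strong law and the central limit theorem for $l$-dependent sequences, and extends both to random weighted means. For each theorem it then freezes the reference patch, releases it by Fubini's theorem, and compares two ratios to recover the patches that overlap it.

Here we prove both theorems directly. The almost sure rate needs only Jensen's inequality, two Gaussian tail bounds and the Borel--Cantelli lemma. The convergence in distribution follows from an exact identity for the characteristic function. The arguments also give a sharper almost sure rate and the positivity of the limiting variance, which is asserted without proof in \cite{hll}. The auxiliary results \cite[Theorems 3 and 4]{hll} on general $l$-dependent sequences are neither used nor reproved.

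The tools themselves are known. Conditioning on the complement of a sparse sublattice goes back to Besag's coding method \cite{besag}, and is close to the splittings in \cite{jgl,mnb}. Gaussian integration by parts is Stein's lemma \cite{stein}, applied to NL-means for risk estimation in \cite{vk}. Its use for normal approximation is developed in \cite{np}, and our identity (\ref{stein}) is a finite-dimensional case of the one behind \cite[Proposition 2.2]{hnv}. Differential equations for characteristic functions are used for this purpose in \cite{tik,nn}. What we add is the application of these ideas to the theorems of \cite{hll}, and we prove the instances that we need.

Section 2 recalls the filter, states and proves the theorems, and comments on the order of the patches. Section 3 concludes.

\section{Convergence Theorems for Non-Local Means}

\subsection{Non-Local Means}

Fix an odd integer $d$ and write $|\cdot|$ for the maximum norm on $\mathbb{Z}^2$. Put
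$$\N_j=\{k:|k-j|\le (d-1)/2\},\qquad \N_j^0=\N_j\setminus\{j\},\qquad H=\N_0^0 .$$
The patch $v(\N_j)$ is the vector of the values of $v$ on $\N_j$, and $v(\N_j^0)=(v(j+h))_{h\in H}$. For $y\in\mathbb{R}^H$ let $\|y\|_a^2=\sum_{h\in H}a_hy_h^2$, where the $a_h>0$ are fixed; their normalization plays no role. Given $\sigma_r>0$ and a pixel $i$ to be restored, the pixel $j$ receives the weight
$$w_j=w^0(i,j)=e^{-\|v(\N_i^0)-v(\N_j^0)\|_a^2/(2\sigma_r^2)}\in(0,1].$$

\begin{defi}[\cite{hll}]
The patch $v(\N_j)$ is similar to $v(\N_i)$ when these two random vectors are equal in law.
\end{defi}

Let $I_i$ be a set of $n$ pixels whose patches are similar to $v(\N_i)$. The estimator studied in \cite{hll} is
$$v^0(i)=\frac{\sum_{j\in I_i}w_jv(j)}{\sum_{j\in I_i}w_j}.$$
Similar patches have the same mean, so $u(\N_j)=u(\N_i)$ for $j\in I_i$. Hence $u$ cancels in the weights,
\begin{equation}\label{weight}
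w_j=\exp\Big(-\frac1{2\sigma_r^2}\sum_{h\in H}a_h\big(\eta(i+h)-\eta(j+h)\big)^2\Big),
\end{equation}
and
\begin{equation}\label{ratio}
v^0(i)-u(i)=\frac{S_n}{B_n},\qquad S_n=\sum_{j\in I_i}w_j\eta(j),\qquad B_n=\sum_{j\in I_i}w_j .
\end{equation}

\subsection{Convergence Theorems}

\subsubsection{Convergence Theorems for NL-means}

In the first theorem one deterministic set $I_i$ is given for each $n$. These sets need not be nested, and the patches may overlap in any way.

\begin{theo}\label{th1}
As $n=|I_i|\to\infty$,
$$v^0(i)-u(i)=O\big(\sqrt{\log n/n}\big)\quad\mbox{almost surely}.$$
In particular, $v^0(i)-u(i)=o(n^{-(\frac12-\epsilon)})$ almost surely for every $\epsilon\in(0,\frac12]$.
\end{theo}

The last assertion is \cite[Theorem 1]{hll}, and its case $\epsilon=\frac12$ is the similarity principle of \cite{llxl}. The next result is \cite[Theorem 2]{hll}, with a lower bound on $c_x$ added.

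\begin{theo}\label{th2}
Suppose that $I_i=\{j_1,\dots,j_n\}$, where $j_1,j_2,\dots$ are distinct pixels whose patches are similar to $v(\N_i)$ and form a stationary sequence. Let $\mu$ be the law of $v(\N_i^0)$. Then $\sqrt n\,(v^0(i)-u(i))$ converges in distribution to a law with density
$$f(t)=\int_{\mathbb{R}^H}\frac1{\sqrt{2\pi}\,c_x}e^{-t^2/(2c_x^2)}\mu(dx),\qquad\mbox{where } c_x\ge\sigma>0 .$$
\end{theo}

Both proofs are in Section \ref{proofs}. That of Theorem \ref{th1} can be read at once; that of Theorem \ref{th2} uses the following estimate.

\subsubsection{A Normal Approximation for Random Weighted Sums}

Below, $J$ is any set of $n$ pixels and $\ii=\sqrt{-1}$.

\begin{theo}\label{th3}
Let $g:\mathbb{R}^H\to(0,1]$ be a $C^1$ function with bounded gradient. Set
$$w_j=g(\eta(\N_j^0)),\qquad m=\E w_j,\qquad Z=\frac1{\sqrt n}\sum_{j\in J}w_j\eta(j),\qquad s=(\E Z^2)^{1/2}.$$
Then $s\ge\sigma m$ and, with a constant $K$ depending only on $g$, $d$ and $\sigma$,
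$$\big|\E e^{\ii tZ}-e^{-s^2t^2/2}\big|\le \frac{Kt^2}{\sqrt n},\qquad t\in\mathbb{R}.$$
\end{theo}

We first record a variance bound.

\begin{lemm}\label{lem}
For each $j\in J$, let $Y_j$ be a function of the noise at distance less than $d$ from $j$, with $\E Y_j^2\le M$. Then $\operatorname{var}\big(\frac1n\sum_{j\in J}Y_j\big)\le 16d^2M/n$.
\end{lemm}

Indeed, every covariance is at most $M$, and each $Y_j$ is independent of $Y_k$ for all but at most $(4d-3)^2$ pixels $k$.

\medskip
\emph{Proof of Theorem \ref{th3}.}
Write $\partial_j$ for the derivative with respect to $\eta(j)$. Integration by parts against the Gaussian density gives $\E[\eta(j)F]=\sigma^2\E[\partial_jF]$ for any $C^1$ function $F$ of finitely many noise values such that $F$ and $\partial_jF$ grow at most polynomially. Take $F=w_j\psi(Z)$, where $\psi$ is $C^1$ with bounded derivative, and sum over $j\in J$. Since $\partial_jw_k=0$ unless $k\in\N_j^0$, and in particular $\partial_jw_j=0$, we get
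\begin{equation}\label{stein}
\E[Z\psi(Z)]=\E[T\psi'(Z)],
\end{equation}
where
$$T=\frac{\sigma^2}n\sum_{j\in J}w_j\Big(w_j+\sum_{k\in J\cap\N_j^0}\eta(k)\,\partial_jw_k\Big).$$
The choice $\psi(z)=z$ shows that $\E T=s^2$. The $j$-th summand of $T$ involves only the noise at distance less than $d$ from $j$, and its second moment is bounded in terms of $g$, $d$ and $\sigma$. So Lemma \ref{lem} gives $\E|T-s^2|\le K/\sqrt n$.

Now let $\varphi(t)=\E e^{\ii tZ}$. With $\psi(z)=e^{\ii tz}$, (\ref{stein}) reads $\varphi'(t)=-t\,\E[Te^{\ii tZ}]$. Thus $|\varphi'(t)+s^2t\varphi(t)|\le K|t|/\sqrt n$, and
$$\big|\varphi(t)-e^{-s^2t^2/2}\big|=\Big|\int_0^te^{-s^2(t^2-y^2)/2}\big(\varphi'(y)+s^2y\varphi(y)\big)dy\Big|\le\frac{Kt^2}{\sqrt n}.$$

The lower bound is the Cram\'er--Rao argument. Let $G=n^{-1/2}\sum_{k\in J}\eta(k)$. The variable $\eta(j)$ is independent of $w_j$, and of $w_j\eta(k)$ for $k\ne j$. Hence $\E[ZG]=\sigma^2m$, while $\E[ZG]\le s\sigma$ by the Cauchy--Schwarz inequality.
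\hfill$\Box$

\subsubsection{Proofs of the Convergence Theorems \ref{th1} and \ref{th2}}\label{proofs}

\emph{Proof of Theorem \ref{th1}.}
Split $I_i\setminus\N_i$ into its $d^2$ residue classes modulo $d\mathbb{Z}^2$, and let $C$ be one of them. For $j\in C$, neither $\N_i^0$ nor $\N_j^0$ meets $C$. So the weights $w_j$, $j\in C$, are determined by the noise outside $C$. Given that noise, $\sum_{j\in C}w_j\eta(j)$ is a centered Gaussian variable with variance $\sigma^2\sum_{j\in C}w_j^2\le\sigma^2n$. Therefore
$$\Prob\Big(\Big|\sum_{j\in C}w_j\eta(j)\Big|>2\sigma\sqrt{n\log n}\Big)\le\frac2{n^2}.$$
By the Borel--Cantelli lemma, almost surely, for all large $n$,
\begin{equation}\label{num}
|S_n|\le2d^2\sigma\sqrt{n\log n}+\sum_{j\in\N_i}|\eta(j)| .
\end{equation}

For the denominator, (\ref{weight}), Jensen's inequality and $(y-z)^2\le2y^2+2z^2$ give
\begin{equation}\label{den}
\frac{B_n}n\ge\exp\Big(-\frac1{\sigma_r^2}\sum_{h\in H}a_h\big(\eta(i+h)^2+Q_{n,h}\big)\Big),
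\end{equation}
where $Q_{n,h}=\frac1n\sum_{j\in I_i}\eta(j+h)^2$. For fixed $h$ the terms of $Q_{n,h}$ are independent, and $\E e^{\eta(0)^2/(4\sigma^2)}=\sqrt2$. Markov's inequality then gives $\Prob(Q_{n,h}>4\sigma^2)\le(\sqrt2/e)^n$, which is summable. So almost surely the $Q_{n,h}$ are bounded in $n$, and $B_n/n$ stays away from $0$ by (\ref{den}). Together with (\ref{ratio}) and (\ref{num}), this proves the theorem.
\hfill$\Box$

\medskip
\emph{Proof of Theorem \ref{th2}.}
We work conditionally on $v(\N_i^0)=x$; this fixes the noise on $\N_i^0$ and leaves the law of the rest unchanged. We look for the limits of $S_n/\sqrt n$ and $B_n/n$. Removing finitely many terms does not affect these limits, so we may shift the sequence and assume that no $\N_{j_k}$ meets $\N_i$. The patches are then still stationary under the conditioning, and $w_j=g_x(\eta(\N_j^0))$, where
$$g_x(y)=e^{-\|x-u(\N_i^0)-y\|_a^2/(2\sigma_r^2)}$$
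satisfies the hypotheses of Theorem \ref{th3}. By Lemma \ref{lem}, $B_n/n\to m_x:=\E w_{j_1}>0$ in probability.

The variables $X_k=w_{j_k}\eta(j_k)$ are centered, and they are stationary because $X_k$ is a fixed function of $v(\N_{j_k})$. The covariance $\gamma_q=\E X_1X_{1+q}$ vanishes unless $\N_{j_{1+q}}$ meets $\N_{j_1}$, which happens for only finitely many $q$. Hence
\begin{equation}\label{var}
\frac{\E S_n^2}n=\gamma_0+2\sum_{q=1}^{n-1}\Big(1-\frac qn\Big)\gamma_q\ \longrightarrow\ s_x^2:=\gamma_0+2\sum_{q\ge1}\gamma_q .
\end{equation}
By Theorem \ref{th3} and L\'evy's continuity theorem, $s_x\ge\sigma m_x$ and $S_n/\sqrt n$ converges in distribution to $N(0,s_x^2)$. By Slutsky's lemma, the conditional law of $\sqrt n\,S_n/B_n$ converges to $N(0,c_x^2)$, with $c_x=s_x/m_x\ge\sigma$.

Finally we integrate over $x$. Let $\Phi$ be the standard normal distribution function. Dominated convergence shows that $c_x$ is continuous in $x$ and that
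$$\Prob\big(\sqrt n\,(v^0(i)-u(i))\le t\big)\longrightarrow\int_{\mathbb{R}^H}\Phi(t/c_x)\,\mu(dx)=\int_{-\infty}^tf(z)\,dz$$
for every real $t$.
\hfill$\Box$

\subsection{Order of the Patches}

The proof of Theorem \ref{th1} never arranges the patches in a sequence, and this avoids a real difficulty. The argument of \cite{hll} treats the listed patches as $l$-dependent for some $l$. Under stationarity this is true, but in general no such listing exists.

To see this, take $u$ constant and $d\ge3$, so that every pixel must be listed and adjacent pixels give dependent terms. If their indices always differed by at most $l$, then the $(2R+1)^2$ pixels within distance $R$ of $j_1$ would all have indices at most $1+lR$. This fails for large $R$. One can repair that argument by applying the Marcinkiewicz law in each residue class, but on a residue class the conditional Gaussian law already gives more.

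\section{Conclusions and Further Work}

Both convergence theorems of \cite{hll} follow from the Gaussian law of the noise and the fact that, outside the reference patch, the weight of a pixel does not involve its own value. Conditioning on the complement of a residue class gives the almost sure rate, and integration by parts gives the limit law. Stationarity is needed only for the convergence of the variance in (\ref{var}).

Like those of \cite{hll}, these results concern exactly similar patches and Gaussian noise. It would be interesting to treat by the same means the bias caused by approximately similar patches, and the weights proposed in \cite{hll} for mixtures of Gaussian and impulse noise.

\end{document}
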